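\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{The Hierarchy of Circuit Distances from Two Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borgwardt, De Loera and Finhold arranged twelve notions of distance between
vertices of a polyhedron in a hierarchy of sixteen inequalities. They proved
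that fourteen of these are strict for some pair of vertices of some polytope.
We give a short proof of their theorem. A truncated pyramid over the
four-dimensional cube yields twelve of the strict inequalities, and a
three-dimensional prism with a folded base yields the other two. We then use a
polytope of dimension nine to show that the two remaining inequalities are
strict in the same sense, as those authors conjectured.
\end{abstract}

\section{Introduction}

The Simplex method travels along the edges of a polyhedron, so the graph
distance between two vertices limits how quickly it can get from one to the
other. Borgwardt, Finhold and Hemmecke \cite{bfh} relaxed this distance by
admitting steps along all \emph{circuits}, a set of directions that contains
those of the edges. Borgwardt, De Loera and Finhold \cite{bdf} then placed both
notions in a hierarchy of twelve distances. Parts of it have since been studied
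for transportation polytopes \cite{bdfm}, in connection with the Hirsch bound
\cite{bsy} and polynomial bounds \cite{natura}, and for their computational
complexity \cite{bgkls}. Our subject is the proof of the hierarchy itself.

We use the definitions of \cite{bdf}. Let
$P=\{\vx\in\R^n: A\vx=\vb,\ B\vx\le\vd\}$, with $A$ and $B$ integral, be a
polyhedron that has a vertex. Then $B\vg\neq\zero$ for all nonzero
$\vg\in\ker(A)$. Such a $\vg$, scaled to coprime integer entries, is a
\emph{circuit} if the support of $B\vg$ is inclusion-minimal among these
vectors. A \emph{circuit walk of length $k$} from a vertex $\vu$ to a vertex
$\vv$ is a sequence $\vu=\vy^{(0)},\dots,\vy^{(k)}=\vv$ with
$\vy^{(i+1)}=\vy^{(i)}+\alpha_i\vg^i$ for circuits $\vg^i$ and \emph{step
lengths} $\alpha_i>0$. The walk is called
\begin{itemize}
\item[\textbf{(e)}] an \emph{edge walk} if consecutive points are adjacent
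vertices of $P$;
\item[\textbf{(f)}] \emph{feasible} if all its points lie in $P$;
\item[\textbf{(m)}] \emph{maximal} if $\vy^{(i)}+\alpha\vg^i\notin P$ for all
$i$ and all $\alpha>\alpha_i$;
\item[\textbf{(r)}] \emph{non-repetitive} if the $\vg^i$ are distinct, where
$\vg$ and $-\vg$ count as distinct;
\item[\textbf{(b)}] \emph{non-backwards} if no $\vg^i$ is the negative of
another;
\item[\textbf{(s)}] \emph{sign-compatible} if no row of $B$ takes both a
positive and a negative value on the vectors
$\vg^0,\dots,\vg^{k-1},\vv-\vu$.
\end{itemize}
The symbol $\CD$ with a string of these letters as subscript denotes the least
length of a walk from $\vu$ to $\vv$ with all the listed properties. Edge walks
are feasible and maximal, so $\CD_{efm}$ is the graph distance. The distance of
\cite{bfh} is $\CD_{fm}$. An empty minimum is $\infty$, but all values compared
in our examples are finite.

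As in \cite{bdf}, we write $\CD_X\ge\CD_Y$ if this inequality holds for every
pair of vertices of every polyhedron. It then also holds for the corresponding
diameters, the maxima over all pairs. We write $\CD_X>\CD_Y$ if, in addition,
the two distances differ for some pair of vertices of some polyhedron.

\subsection*{Our Contributions}

We give a new proof of the main theorem of \cite{bdf}. It is stated there as a
diagram, whose relations we list in full.

\begin{theorem}[Borgwardt, De Loera and Finhold]\label{thm:main}
The circuit distances satisfy the fourteen strict inequalities
\begin{gather*}
\CD_{efm}>\CD_{fm}>\CD_{f}>\CD,\\
\CD_{efmb}>\CD_{fmb}>\CD_{fb},\qquad \CD_{efmr}>\CD_{fmr}>\CD_{fr},\\
\CD_{efmb}>\CD_{efm},\qquad \CD_{efmr}>\CD_{efm},\\
\CD_{fmb}>\CD_{fm},\qquad \CD_{fmr}>\CD_{fm},\\
\CD_{fs}>\CD_{fbr}>\CD_{fb},\qquad \CD_{fr}>\CD_{f},
\end{gather*}
and the two weak inequalities $\CD_{fb}\ge\CD_f$ and $\CD_{fbr}\ge\CD_{fr}$.
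\end{theorem}

The work lies in strictness. The proof in \cite{bdf}, the only one we know of,
uses eight polytopes for this. For $\CD_{fmb}>\CD_{fm}$ and
$\CD_{fmr}>\CD_{fm}$ it goes through all possible first two steps in polygons
with eleven and nine vertices. In Section~\ref{sec:proof} we obtain these two
inequalities, and ten more, from the single polytope
\[
F=\{(x_0,\dots,x_4)\in\R^5:\ 1\le x_0\le4,\quad
0\le x_i\le x_0\ \ (i=1,\dots,4)\}.
\]
The pigeonhole principle replaces the enumeration: in a walk of three steps, one
of $x_1,\dots,x_4$ is never changed on its own, and following that coordinate
reveals the shape of the walk. The last two inequalities come down to a cycle
with one chord.

The polytope $F$ is related to the examples in \cite[Lemmas 12 and 13]{bdf}. Up
to signs, these have the same pattern of constraint normals in dimensions four
and three, and the first of them already uses a walk with directions
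$\vg,\vg',\vg$. The new ingredient is to place the facets so that they bound a
truncated cone, in which maximal steps are easy to control. The examples of
\cite{bdf} have lower dimension than $F$, and we do not reprove that paper's
separate theorem on polygons.

In Section~\ref{sec:weak}, which is not needed for Theorem~\ref{thm:main}, the
same pigeonhole argument proves a conjecture from \cite[Section 2]{bdf}. We are
not aware of an earlier proof.

\begin{theorem}\label{thm:conj}
There is a polytope of dimension nine with a pair of vertices for which
$\CD_f=\CD_{fr}=4$ and $\CD_{fb}=\CD_{fbr}=5$. Hence $\CD_{fb}>\CD_f$ and
$\CD_{fbr}>\CD_{fr}$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first check all sixteen relations with $\ge$. In fifteen of them the right
side arises from the left by dropping a requirement, so there is nothing to
prove. For the last one we repeat the argument of \cite[Lemma 3]{bdf}.

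\begin{lemma}[$\CD_{fs}\ge\CD_{fbr}$]\label{lem:sign}
A shortest feasible sign-compatible walk is non-backwards and non-repetitive.
\end{lemma}

\begin{proof}
The walk cannot use both $\vg$ and $-\vg$, since $B\vg\ne\zero$. If it uses a
circuit twice, merge the two steps into one. The shorter walk is still
sign-compatible, so along it each row of $B$ moves monotonically from its value
at $\vu$ to its value at $\vv$. It is therefore feasible, a contradiction.
\end{proof}

To find circuits we use a standard reformulation of their definition; see
\cite{rock}.
\begin{itemize}
\item[$(*)$] A nonzero $\vg\in\ker(A)$ is a multiple of a circuit if and only if
the rows of $B$ that vanish on $\vg$ cut out a line in $\ker(A)$.
\end{itemize}
Indeed, suppose that these rows vanish on some $\vg'\in\ker(A)\setminus\R\vg$.
Then $B(\vg'-\lambda\vg)$ has strictly smaller support than $B\vg$ for a
suitable $\lambda$. Conversely, any vector that contradicts minimality is such a
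$\vg'$. In particular, $(*)$ shows that edge directions are circuits.

Now consider $F$. Let $\ve_0,\dots,\ve_4$ be the unit vectors and $\one$ the
all-ones vector. For $S\subseteq\{1,\dots,4\}$ put
$\vg_S=\ve_0+\sum_{i\in S}\ve_i$. Both $\ve_0$ and $\one$ are of this form.

\begin{lemma}\label{lem:circuits}
The circuits of $F$ are $\pm\ve_1,\dots,\pm\ve_4$ and the vectors $\pm\vg_S$.
\end{lemma}

\begin{proof}
Up to sign, the rows of $B$ are the linear forms $x_0$, $x_i$ and $x_0-x_i$. By
$(*)$ the listed vectors are circuits. Let $\vc$ be any circuit. If
$c_i\in\{0,c_0\}$ for all $i\geq 1$, then $\vc=c_0\vg_S$ for some $S$. If
$c_i\notin\{0,c_0\}$ for some $i$, then no row that vanishes on $\vc$ involves
$x_i$. All these rows then vanish on $\ve_i$, and $(*)$ gives $\vc=\pm\ve_i$.
\end{proof}

We call a step \emph{level}, \emph{up} or \emph{down} if its circuit is
$\pm\ve_i$ with $i\ge1$, $\vg_S$ or $-\vg_S$, respectively. An up step of length
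$\alpha$ adds $\alpha$ to $x_0$ and to some of the other coordinates, and a down
step subtracts it. Each level step changes only one of four coordinates, so:
\begin{itemize}
\item[$(**)$] In a walk of length at most three, one of $x_1,\dots,x_4$ is
changed by no level step.
\end{itemize}

We will walk between the vertices
\[
\vu=(1;0),\qquad \vv=(1;1),\qquad \vw=(4;4),
\qquad\text{where } (s;t)=(s,t,t,t,t).
\]
As a truncated pyramid over the $4$-cube, $F$ has the graph of the $5$-cube. The
vertex $\vu$ is opposite to $\vv$ in the facet $x_0=1$, and opposite to $\vw$ in
the whole cube. Thus the edge walk along $\ve_1,\ve_2,\ve_3,\ve_4$ is a shortest
one from $\vu$ to $\vv$, and one more edge along $\one$ gives a shortest one
from $\vu$ to $\vw$. Both walks have all six properties. Therefore
\begin{equation}\label{eq:edges}
\CD_{efm}=\CD_{efmb}=\CD_{efmr}=
\begin{cases}
4&\text{from $\vu$ to $\vv$,}\\
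5&\text{from $\vu$ to $\vw$,}
\end{cases}
\end{equation}
and no other distance for these pairs is larger. No distance is smaller than
two, since neither $\vv-\vu$ nor $\vw-\vu$ is a multiple of a circuit.
Figure~\ref{fig:walks} shows the short walks used in the next two lemmas.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.75,>=latex]
\draw[fill=black!7] (1,0)--(4,0)--(4,4)--(1,1)--cycle;
\draw[thick,dashed,->] (4,3)--(5,4);
\draw[thick,dashed,->] (5,4)--(4,4);
\draw[very thick,red,->] (1,0)--(4,3);
\draw[very thick,red,->] (4,3)--(3,3);
\draw[very thick,red,->] (3,3)--(4,4);
\node[left] at (1,0) {$\vu$};
\node[above] at (4,4) {$\vw$};
\end{tikzpicture}
\qquad\qquad
\begin{tikzpicture}[scale=0.75,>=latex]
\draw[fill=black!7] (1,0)--(4,0)--(4,4)--(1,1)--cycle;
\draw[thick,dashed,->] (2,1)--(1,1);
\draw[very thick,red,->] (1,0)--(4,3);
\draw[very thick,red,->] (4,3)--(3,3);
\draw[very thick,red,->] (3,3)--(1,1);
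\node[left] at (1,0) {$\vu$};
\node[left] at (1,1) {$\vv$};
\end{tikzpicture}
\caption{The points $(s;t)$ of $F$. The solid walks are feasible and maximal.
The dashed shortcuts give up feasibility (left) or maximality (right).}
\label{fig:walks}
\end{figure}

\begin{lemma}\label{lem:rep}
From $\vu$ to $\vw$ in $F$ we have
\[
\CD=2,\qquad \CD_f=\CD_{fb}=\CD_{fm}=\CD_{fmb}=3,\qquad
\CD_{fr},\ \CD_{fbr},\ \CD_{fmr}\ge4.
\]
Hence $\CD_f>\CD$, $\CD_{fr}>\CD_f$, $\CD_{fbr}>\CD_{fb}$ and
$\CD_{fmr}>\CD_{fm}$. By \eqref{eq:edges}, also $\CD_{efm}>\CD_{fm}$ and
$\CD_{efmb}>\CD_{fmb}$.
\end{lemma}

\begin{proof}
The identity $\vw-\vu=4\cdot\one-\ve_0$ gives $\CD=2$. The walk
\[
(1;0)\to(4;3)\to(3;3)\to(4;4)
\]
along $\one,-\ve_0,\one$ is feasible, maximal and non-backwards. It remains to
show that every feasible walk of length at most three has length three and is
repetitive.

Take a coordinate $x_i$ as in $(**)$. It has to gain $4$, it gains only in up
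steps, and these have length at most $3$ because $1\le x_0\le4$. So there are at
least two up steps, of total length at least $4$. As the net gain of $x_0$ is
only $3$, there is also a down step. This accounts for all three steps, so none
is level. Each of $x_1,\dots,x_4$ therefore needs both up steps to gain $4$, and
both use the circuit $\one$.
\end{proof}

\begin{lemma}\label{lem:back}
From $\vu$ to $\vv$ in $F$ we have
\begin{gather*}
\CD_f=\CD_{fb}=\CD_{fr}=\CD_{fbr}=2,\\
\CD_{fm}=\CD_{fmr}=3,\qquad \CD_{fmb}=\CD_{fs}=4.
\end{gather*}
Hence $\CD_{fm}>\CD_f$, $\CD_{fmb}>\CD_{fb}$, $\CD_{fmr}>\CD_{fr}$,
$\CD_{fmb}>\CD_{fm}$ and $\CD_{fs}>\CD_{fbr}$. By \eqref{eq:edges}, also
$\CD_{efmr}>\CD_{fmr}$.
\end{lemma}

\begin{proof}
The walk $(1;0)\to(2;1)\to(1;1)$ is feasible, non-backwards and non-repetitive.
Along a sign-compatible walk $x_0$ is monotone, hence constant, so all steps are
level and four are needed. The walk
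\[
(1;0)\to(4;3)\to(3;3)\to(1;1)
\]
along $\one,-\ve_0,-\one$ is feasible, maximal and non-repetitive. It remains to
show that every feasible maximal walk of length at most three has length three
and is backwards.

Take a coordinate $x_i$ as in $(**)$. It has to gain $1$, so some step is not
level. The first such step starts at $x_0=1$ and thus goes up. Up steps preserve
the inequalities $0\le x_j\le x_0$, so by maximality this step ends at $x_0=4$
and has length $3$. The walk has to return to $x_0=1$. If only one other step
were not level, it would have length $3$ too, and $x_i$ would change by a
multiple of $3$. So there are three steps and none is level.

The second step starts at $x_0=4$ and the third ends at $x_0=1$. Both therefore
go down, with lengths that add up to $3$. Each of $x_1,\dots,x_4$ must now gain
$3$ in the first step and lose exactly $2$ afterwards. Hence the down steps have
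lengths $1$ and $2$, in some order, and every coordinate decreases in the one of
length $2$. The walk thus uses both $\one$ and $-\one$.
\end{proof}

Two inequalities are left, and they concern edge walks only. As in
\cite[Lemmas 7 and 8]{bdf}, we lengthen the competing routes by giving them
extra vertices.

\begin{lemma}[$\CD_{efmb}>\CD_{efm}$ and $\CD_{efmr}>\CD_{efm}$]\label{lem:prism}
There is a polytope of dimension three with a pair of vertices for which
$\CD_{efm}=5$ and $\CD_{efmb}=\CD_{efmr}=6$.
\end{lemma}

\begin{proof}
Let $\vp_0,\dots,\vp_5$ be the points
\[
(0,-4),\quad(10,-4),\quad(10,0),\quad(9,1),\quad(7,2),\quad(4,3),
\]
and let $\vp_{i+6}=-\vp_i$. The differences $\vp_{i+1}-\vp_i$ for $0\le i\le5$
are $(10,0)$, $(0,4)$, $(-1,1)$, $(-2,1)$, $(-3,1)$, $(-4,1)$. Their angles
increase strictly within $[0,\pi)$, so $\vp_0,\dots,\vp_{11}$ are the vertices
of a convex polygon $K$ in cyclic order; see Figure~\ref{fig:prism}. Put
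\[
Q=\{\vx\in\R^3:\ (x_1,x_2)\in K,\quad |x_2|\le x_3\le5\}.
\]
This is a prism over $K$ whose base is folded along the diagonal $\vp_2\vp_8$.
Write $\vq_i$ for the lower vertex over $\vp_i$. The graph of $Q$ is that of the
prism, with the additional edge $\vq_2\vq_8$.

A shortest edge walk from $\vq_0$ to $\vq_6$ avoids the upper vertices, since
otherwise we could project it to the lower ones and omit its vertical steps. The
lower vertices span a $12$-cycle with one chord. There the paths from $\vq_0$ to
$\vq_6$ have lengths $6$ and $6$ without the chord, and $5$ and $9$ with it. The
only shortest walk is thus
\[
\vq_0\to\vq_1\to\vq_2\to\vq_8\to\vq_7\to\vq_6 .
\]
Its first, third and fifth steps are $(10,0,0)$, $(-20,0,0)$ and $(10,0,0)$, so
it is both backwards and repetitive. The walk $\vq_0,\vq_1,\dots,\vq_6$ has six
steps, no two of them parallel.
\end{proof}

\begin{figure}[ht]
\centering
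\begin{tikzpicture}[x=0.3cm,y=0.35cm,>=latex]
\draw[fill=black!7] (0,-4)--(10,-4)--(10,0)--(9,1)--(7,2)--(4,3)--(0,4)
 --(-10,4)--(-10,0)--(-9,-1)--(-7,-2)--(-4,-3)--cycle;
\foreach \x/\y in {0/-4,10/-4,10/0,9/1,7/2,4/3,0/4,-10/4,-10/0,-9/-1,-7/-2,-4/-3}
 {\fill (\x,\y) circle (1.5pt);}
\draw[very thick,red,->] (0,-4)--(10,-4);
\draw[very thick,red,->] (10,-4)--(10,0);
\draw[very thick,red,->] (10,0)--(-10,0);
\draw[very thick,red,->] (-10,0)--(-10,4);
\draw[very thick,red,->] (-10,4)--(0,4);
\node[below] at (0,-4) {$\vp_0$};
\node[right] at (10,-4) {$\vp_1$};
\node[right] at (10,0) {$\vp_2$};
\node[above] at (0,4) {$\vp_6$};
\node[left] at (-10,4) {$\vp_7$};
\node[left] at (-10,0) {$\vp_8$};
\end{tikzpicture}
\caption{The polygon $K$ and the projection of the shortest edge walk in $Q$.}
\label{fig:prism}
\end{figure}

Lemmas \ref{lem:rep}, \ref{lem:back} and \ref{lem:prism} give six, six and two
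of the fourteen strict inequalities. This proves Theorem~\ref{thm:main}.
\hfill$\square$

\section{The two weak inequalities are strict}\label{sec:weak}

For Theorem~\ref{thm:conj} we force a short walk to make a round trip in a
pyramid, leaving and returning along the same edge. Write
$h(\vx)=x_1+x_2+x_3$ for $\vx=(x_0,x_1,x_2,x_3)$, and let
\[
W=\{(\vx,\vz)\in\R^4\times\R^5:\ 0\le x_i\le x_0\le1,\quad
h(\vx)\le z_j\le3\},
\]
where $i$ ranges over $1,2,3$ and $j$ over $1,\dots,5$. Thus $W$ arises from a
pyramid over the $3$-cube by a version of the wedge construction of Klee and
Walkup \cite{kw}, applied five times at the vertex $\one$. The next lemma is
analogous to the description in \cite[Lemma 11]{bsy} of the circuits of a wedge
over a facet. We keep the notation $\vg_S$, now for $S\subseteq\{1,2,3\}$.

\begin{lemma}\label{lem:wedge}
Let $(\vc,\vc')$ be a circuit of $W$ that is not of the form
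$\pm(\zero,\ve_j)$. Then $c'_j\in\{0,h(\vc)\}$ for all $j$. If moreover
$h(\vc)\neq0$, then $\vc$ is a multiple of some $\ve_i$ with $i\ge1$ or of some
$\vg_S$ with $S\neq\emptyset$.
\end{lemma}

\begin{proof}
If $c'_j\notin\{0,h(\vc)\}$, then every row that vanishes on the circuit also
vanishes on $(\zero,\ve_j)$, contrary to $(*)$. Now let $h(\vc)\ne0$. If
$c_i\in\{0,c_0\}$ for all $i\ge1$, then $\vc=c_0\vg_S$ with $S\ne\emptyset$. If
$c_i\notin\{0,c_0\}$ for some $i$, then every row that vanishes on the circuit
also vanishes on $(\ve_i,\vc'/h(\vc))$. By $(*)$, $\vc$ is then a multiple of
$\ve_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conj}]
Let $\mathbf{3}=(3,3,3,3,3)$. We walk from $(\ve_0,\zero)$ to
$(\ve_0,\mathbf{3})$. These are opposite vertices of the face
$\{\ve_0\}\times[0,3]^5$, so $\CD_{fbr}\le5$. Next, impose $x_i=0$ for all $i$
or $x_i=x_0$ for all $i$, and also $z_j=h(\vx)$ for all $j$ or $z_j=3$ for all
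$j$. The four choices define four edges of $W$, which form the non-repetitive
walk
\[
(\ve_0,\zero)\to(\zero,\zero)\to(\one,\mathbf{3})\to(\zero,\mathbf{3})
\to(\ve_0,\mathbf{3}).
\]
So $\CD_{fr}\le4$. It remains to show that every feasible walk of length
$k\le4$ has $k=4$ and is backwards.

Let $\vx^{(0)},\dots,\vx^{(k)}$ be the $\vx$-parts of its points, and let
$h_t=h(\vx^{(t)})\ge0$. Thus $h_0=h_k=0$. For one of the five indices $j$, the
walk uses neither of the circuits $\pm(\zero,\ve_j)$. By Lemma~\ref{lem:wedge},
each step then either fixes $z_j$ or changes it by the same amount as $h$. Since
$z_j$ has to gain $3$,
\begin{equation}\label{eq:rise}
\text{the increases of $h$ along the walk add up to at least $3$.}
\end{equation}

From $\vx=\ve_0$ one cannot move along $\vg_S$ or $-\vg_S$ with $S\ne\emptyset$
without violating $x_0\le1$ or some $x_i\ge0$. Lemma~\ref{lem:wedge} therefore
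gives
\begin{equation}\label{eq:first}
h_1=0\qquad\text{or}\qquad
\vx^{(1)}=\ve_0+\alpha\ve_i\ \text{ with } i\ge1,\ 0<\alpha\le1 .
\end{equation}
In particular $h_1\le1$. The reversed walk is feasible and also starts at
$\vx=\ve_0$, so $h_{k-1}\le1$ as well. If all $h_t$ were at most $1$, the
increases and decreases of $h$ together would add up to at most $4$. The
increases make up half of this sum, which contradicts \eqref{eq:rise}. Hence
$k=4$ and $h_2>1$. Then $h_0\le h_1<h_2>h_3\ge h_4$, and \eqref{eq:rise} says
that $h_2\ge3$.

The second step thus raises $h$ by at least $2$, which changing a single
coordinate $x_i\in[0,1]$ cannot do. By Lemma~\ref{lem:wedge} its $\vx$-part is a
positive multiple of some $\vg_S$, so $x^{(1)}_0<x^{(2)}_0\le1$. Now
\eqref{eq:first} forces $h_1=0$, so $\vx^{(1)}=\lambda\ve_0$ with $\lambda<1$.
By the first part of Lemma~\ref{lem:wedge}, the first circuit of the walk is
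$(-\ve_0,\zero)$. The same reasoning applies to the reversed walk, so the last
circuit is $(\ve_0,\zero)$, and the walk is backwards.
\end{proof}

By \cite[Lemma 14]{bdf}, the distances $\CD_f$ and $\CD_{fb}$ agree in dimension
at most four. We do not know whether they can differ in dimensions five to
eight.

\end{document}
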